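\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bb}{\mathbf b}
\newcommand{\bs}{\mathbf s}
\newcommand{\W}{\mathbf W}
\newcommand{\V}{\mathbf V}
\newcommand{\I}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of the Efficiency of Empirical Likelihood Weighting\\
With Infinitely Many Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
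\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang and Peng on empirical likelihood
weighted estimators of linear functionals with a growing number of constraints.
The proof never expands the Lagrange multiplier. It uses only the size of the
multiplier, and it works under weaker hypotheses. Efficiency is proved without
further conditions in the models defined by the constraints in use. In the model
defined by all the constraints at once, efficiency rests on a density property
which the original proof takes for granted. We show by example that the claim can
fail without this property, and we verify the property for symmetry, known
marginals and equal marginals. In all three cases more constraints are allowed
than before.
\end{abstract}

\section{Introduction}

Let $Z_1,\dots,Z_n$ be a random sample from a distribution $Q$ on a measurable
space $\mathcal Z$, and let $\psi:\mathcal Z\to\R^r$ be square-integrable. The
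problem is to estimate $\theta=\int\psi\,dQ$ given side information in the form of
functions $u_1,u_2,\dots$ with the following property.
\begin{itemize}
\item[(C)] For each $m$, the functions $u_1,\dots,u_m$ lie in $L_2(Q)$, have mean
zero, and have a nonsingular covariance matrix.
\end{itemize}
At sample size $n$ one uses $\bu_n=(u_1,\dots,u_{m_n})^\top$, where
$m_n\to\infty$ throughout. The empirical likelihood (EL) weighted estimator is
\begin{equation}\label{est}
\tilde\theta_n=\frac1n\sum_{j=1}^n\frac{\psi(Z_j)}{1+\tilde\zeta_n^\top\bu_n(Z_j)},
\end{equation}
where the multiplier $\tilde\zeta_n$ solves
\begin{equation}\label{mult}
\sum_{j=1}^n\frac{\bu_n(Z_j)}{1+\zeta^\top\bu_n(Z_j)}=0,
\qquad \min_{j\le n}\,\{1+\zeta^\top\bu_n(Z_j)\}>0 .
\end{equation}
If there is no unique solution, $\tilde\theta_n$ may be defined arbitrarily.

For a fixed number of constraints the theory goes back to Owen (1990) and Qin and
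Lawless (1994). Growing numbers of constraints were treated by Donald, Imbens and
Newey (2003), Hjort, McKeague and Van Keilegom (2009) and Peng and Schick (2013).
The main theorem of Wang and Peng (2023b, Theorem~1.1) states that
$\tilde\theta_n$ is asymptotically normal and semiparametrically efficient. They
import the normal limit from Wang and Peng (2023a, Theorem~2.3) and add a
calculation of the tangent space.

The customary route to such limits goes through a linearization of the
multiplier. One bounds $\tilde\zeta_n$, shows that it is close to the inverse
sample second-moment matrix of $\bu_n$ times the sample mean of $\bu_n$, replaces
the inverse by its population version, and substitutes the result into the
statistic. See Peng and Schick (2013) for the linearization in growing dimension,
and Shen and Xu (2026) for a recent version.

We keep only the first of these steps. By \eqref{mult}, the estimator does not
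change when a linear combination of the constraints is subtracted from $\psi$. We
may therefore replace $\psi$ by its residual from the population regression on
$\bu_n$. The residual is orthogonal to the constraints, so the term linear in
$\tilde\zeta_n$ is negligible \emph{whatever the direction of $\tilde\zeta_n$}. A
bound on $\|\tilde\zeta_n\|$ is then enough, and a single inequality gives both
this bound and the existence of $\tilde\zeta_n$.

Both devices have precedents. Passing to residuals is familiar for calibration
estimators (Deville and S\"arndal, 1992) and balancing weights (Chan, Yam and
Zhang, 2016). The closest use we know is that of Portier and Segers (2019), who
treat a growing number of control variates with least squares weights, which have
a closed form. Locating the multiplier by maximizing a concave function over a
small ball is the method of Donald, Imbens and Newey (2003) and Newey and Smith
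(2004). Our point is that the two together make the linearization unnecessary.

We write $Pf=\int f\,dP$ and $\bar f=\Pn f=n^{-1}\sum_jf(Z_j)$. The Euclidean norm
is $\|\cdot\|$, the operator norm is $|\cdot|_o$, and $L_{2,0}(Q)$ is the
mean-zero subspace of $L_2(Q)$. Put $\W_n=Q(\bu_n\bu_n^\top)$ and
$\bar\W_n=\Pn(\bu_n\bu_n^\top)$. The sequence $\W_n$ is \emph{regular} if its
eigenvalues are bounded away from $0$ and $\infty$. Let $[\bu_\infty]$ be the
closed span of $u_1,u_2,\dots$, let $\cT$ be its orthogonal complement in
$L_{2,0}(Q)$, and let $\varphi_0$ be the componentwise projection of $\psi$ onto
$[\bu_\infty]$.

Efficiency is meant in the sense of H\'ajek and Le Cam. Probability measures $Q_n$
form a \emph{local sequence with score} $a\in L_{2,0}(Q)$ if
\[
\int\big[\sqrt n\,(dQ_n^{1/2}-dQ^{1/2})-\tfrac12a\,dQ^{1/2}\big]^2\to0,
\]
and if $Q_nf^2=O(1)$ whenever $f$ is some $u_k$ or a component of $\psi$. The
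second requirement is the usual one for differentiating under the integral
sign.\footnote{Let $s_n^2$ and $s^2$ be densities of $Q_n$ and $Q$ with respect to
a probability measure $\mu$. The left side of \eqref{diff} is
$\int\sqrt n(s_n-s)\cdot f(s_n+s)\,d\mu$. The first factor tends to $as/2$ in
$L_2(\mu)$. The second is bounded in $L_2(\mu)$ and tends to $2fs$ in measure,
hence weakly.} For these $f$ it gives
\begin{equation}\label{diff}
\sqrt n\,(Q_nf-Qf)\to Q(fa).
\end{equation}
As Wang and Peng do, we use the textbook criterion for efficiency. See van der
Vaart (1998, Section~25.3) and, for models that vary with $n$, van der Vaart and
Wellner (1996, Section~3.11).
\begin{itemize}
\item[(E)] Given models $\mathcal M_n\ni Q$, consider the local sequences with
$Q_n\in\mathcal M_n$ for large $n$. Suppose that
$\sqrt n(Q_n\psi-\theta)\to Q(\kappa a)$ along each of them, and that the
components of $\kappa$ lie in the closure of a linear space of their scores. Then
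any estimator of the form $\theta+\bar\kappa+o_p(n^{-1/2})$ is \emph{efficient in}
$\mathcal M_n$. That is, it is regular, its limit $\cN(0,Q\kappa\kappa^\top)$ is a
convolution factor of the limit of every regular estimator, and it is locally
asymptotically minimax for bounded continuous bowl-shaped losses.
\end{itemize}

Let $\cP_m$ be the set of distributions $P$ with $Pu_1=\dots=Pu_m=0$. The side
information can be read as $Q\in\cP_{m_n}$ at sample size $n$, or as
$Q\in\cP_\infty=\bigcap_m\cP_m$. The proof in Wang and Peng (2023b) works in
$\cP_\infty$ and asserts that
\begin{itemize}
\item[(D)] the bounded elements of $\cT$ are dense in $\cT$.
\end{itemize}
This does not follow from their hypotheses, and Example~\ref{ex} shows that without
it efficiency in $\cP_\infty$ can be false. We therefore treat both readings. Their
hypotheses are those below, but with $m_n^{-3/2}n^{1/2}$ in \eqref{a} and
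$m_n^{-1}$ in \eqref{b}, so they imply ours.

\begin{theorem}\label{main}
Assume {\rm(C)}, let $\W_n$ be regular, and suppose that
\begin{align}
\max_{j\le n}\|\bu_n(Z_j)\|&=o_p(m_n^{-1}n^{1/2}),\label{a}\\
|\bar\W_n-\W_n|_o&=o_p(m_n^{-1/2}),\label{b}\\
\|(\Pn-Q)(\psi\otimes\bu_n)\|&=o_p(m_n^{-1/2}).\label{c}
\end{align}
Then \eqref{mult} has a unique solution with probability tending to one, and
\begin{equation}\label{exp}
\tilde\theta_n=\bar\psi-\bar\varphi_0+o_p(n^{-1/2}),\qquad
\sqrt n\,(\tilde\theta_n-\theta)\Longrightarrow\cN(0,\Sigma_0),
\end{equation}
where $\Sigma_0=\Var\psi(Z_1)-\Var\varphi_0(Z_1)$. The estimator is efficient in
$\cP_{m_n}$. If {\rm(D)} holds, it is also efficient in $\cP_\infty$.
\end{theorem}

\begin{proof}
We drop the index $n$ from $m,\bu,\W,\bar\W$ and put $M=\max_j\|\bu(Z_j)\|$. By
regularity and \eqref{b}, there is a constant $\lambda>0$ such that
$\bar\W\ge\lambda\I$ with probability tending to one. Steps 1 and 2 take place on
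this event.

\medskip\noindent{\bf Step 1: the size of the multiplier.}
The function $\ell(\zeta)=\Pn\log(1+\zeta^\top\bu)$ is strictly concave on its
domain, and \eqref{mult} says that its gradient vanishes. So there is at most one
solution. Let $\zeta$ maximize $\ell$ over the ball $\|\zeta\|\le1/(2M)$, and put
$t=\zeta^\top\bu$, so that $|t(Z_j)|\le1/2$. Since $\ell(\zeta)\ge\ell(0)=0$ and
$\log(1+x)\le x-x^2/4$ for $|x|\le1/2$,
\[
\lambda\|\zeta\|^2\le\Pn t^2\le4\,\Pn t\le4\|\zeta\|\,\|\bar\bu\|.
\]
As $E\|\bar\bu\|^2=\operatorname{tr}(\W)/n=O(m/n)$, both $\|\zeta\|^2$ and
$\Pn t^2$ are $O_p(m/n)$. By \eqref{a}, $M\|\zeta\|=o_p(1)$. Hence, with
probability tending to one, $\zeta$ is interior to the ball and solves
\eqref{mult}.

\medskip\noindent{\bf Step 2: the expansion.}
We argue one component at a time, so let $\psi$ be real. Let
$\varphi_n=\beta^\top\bu$ be its projection onto the span of $u_1,\dots,u_m$, and
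let $e=\psi-\varphi_n$. Both $\beta^\top\W\beta$ and $Qe^2$ are at most $Q\psi^2$,
so $\|\beta\|=O(1)$ and $\Pn e^2=O_p(1)$. Since $Q(\psi\bu)=\W\beta$, conditions
\eqref{b} and \eqref{c} give
\[
\Pn(e\bu)=(\Pn-Q)(\psi\bu)-(\bar\W-\W)\beta=o_p(m^{-1/2}).
\]
By \eqref{mult} we may replace $\psi$ by $e$ in \eqref{est}. Thus
\[
\tilde\theta_n=\Pn\frac{e}{1+t}
=\bar e-\zeta^\top\Pn(e\bu)+\Pn\frac{t^2e}{1+t}.
\]
The second term is $O_p(\sqrt{m/n})\,o_p(m^{-1/2})=o_p(n^{-1/2})$. By the
Cauchy--Schwarz inequality and \eqref{a}, the third is in absolute value at most
\[
2M\|\zeta\|\,(\Pn t^2)^{1/2}(\Pn e^2)^{1/2}=M\,O_p(m/n)=o_p(n^{-1/2}).
\]
Finally $\bar e=\bar\psi-\bar\varphi_n$, and
$nE(\bar\varphi_n-\bar\varphi_0)^2=Q(\varphi_n-\varphi_0)^2\to0$ because
$m\to\infty$. This proves the expansion. The central limit theorem for the vector
$\kappa=\psi-\theta-\varphi_0$, whose covariance matrix is $\Sigma_0$, completes
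the proof of \eqref{exp}.

\medskip\noindent{\bf Step 3: efficiency.}
The components of $\kappa$ lie in $\cT$. In either model, \eqref{diff} with
$f=u_k$ shows that every score $a$ lies in $\cT$. Applied to $\psi$, it then gives
$\sqrt n(Q_n\psi-\theta)\to Q(\psi a)=Q(\kappa a)$. A bounded $a\in\cT$ is the
score of $(1+a/\sqrt n)Q$, which belongs to $\cP_\infty$ for large $n$. Under (D),
efficiency in $\cP_\infty$ now follows from (E).

For $\cP_{m_n}$ we show that every $a\in\cT$ is a score, by truncating $a$ and then
restoring the $m$ constraints. Put
\[
g=a\,\one[|a|\le n^{1/4}],\qquad \bv=\bu\,\one[\|\bu\|\le\sqrt n],\qquad
\V=Q(\bv\bv^\top)=Q(\bu\bv^\top).
\]
By \eqref{a}, $\Pn(\bv\bv^\top)=\bar\W\ge\lambda\I$ with probability tending to
one. Taking expectations gives $\V\ge\lambda\I/2$ for large $n$. Also
\[
\|Q(g\bu)\|^2=\|Q((g-a)\bu)\|^2\le|\W|_o\,Q(g-a)^2\to0 .
\]
So $\gamma=\V^{-1}Q(g\bu)$ satisfies $\|\gamma\|\to0$, and
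$Q(\gamma^\top\bv)^2\le\gamma^\top\W\gamma\to0$. Let $a_n$ be $g-\gamma^\top\bv$
minus its mean. Then $Q(a_n\bu)=0$, $\sup|a_n|=o(\sqrt n)$, and $a_n\to a$ in
$L_2(Q)$. Hence $(1+a_n/\sqrt n)Q$ is a local sequence in $\cP_{m_n}$ with score
$a$, and (E) applies.
\end{proof}

\begin{remark}\label{models}
Under (D), Step 3 gives efficiency in every submodel of $\cP_\infty$ that contains
the measures $(1+a/\sqrt n)Q$ for bounded $a\in\cT$ and large $n$. These measures
integrate each element of $[\bu_\infty]$ to zero. The models of Sections
\ref{sym}--\ref{eq} are therefore of this kind.
\end{remark}

Truncating and correcting a score is standard for finitely many constraints; see
Bickel, Klaassen, Ritov and Wellner (1993). Hristache and Patilea (2011) point out
that bounded approximation of scores needs care under conditional moment
restrictions. In the present setting it can fail altogether.

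\begin{example}\label{ex}
Take $Q=\cN(0,1)$ and $\psi(z)=z$, and let $u_1,u_2,\dots$ be the orthonormal
Hermite polynomials of degrees $2,3,\dots$. Then $\W_n=\I$. Conditions
\eqref{a}--\eqref{c}, even with the rates of Wang and Peng, hold for each constant
$m_n$, and hence for some $m_n\to\infty$. Here $\cT$ is spanned by $\psi$, so (D)
fails and $\Sigma_0=1$.

Let $P\in\cP_\infty$ have mean $\mu$. Then $P$ and the signed measure
$(1+\mu z)Q$ agree on all Hermite polynomials, and so on all polynomials. In
particular the even moments of $P$ are Gaussian, so $\int\cosh(sz)\,dP<\infty$.
Termwise integration gives $\int e^{sz}\,dP=(1+\mu s)e^{s^2/2}$ for all real $s$.
Positivity forces $\mu=0$, and then $P=Q$. Thus $\cP_\infty=\{Q\}$. The constant
estimator $0$ is regular in this model and has variance zero, so $\tilde\theta_n$
is not efficient in $\cP_\infty$.
\end{example}

The proof also covers estimated constraints. Let $\hat\theta_n$ be defined by
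\eqref{est} and \eqref{mult} with a data-dependent function $\hat\bu_n$ in place of
$\bu_n$.

\begin{corollary}\label{cor}
Assume {\rm(C)}, let $\W_n$ be regular, and suppose that
$\sup_z\|\bu_n(z)\|=O(m_n^{1/2})$ and $m_n^3/n\to0$. Then the conclusions of
Theorem~\ref{main} hold for $\tilde\theta_n$. They hold for $\hat\theta_n$ if, in
addition,
\begin{equation}\label{hat}
\delta_n:=\max_{j\le n}\|(\hat\bu_n-\bu_n)(Z_j)\|=o_p(m_n^{-1/2}),\qquad
\|\Pn(\hat\bu_n-\bu_n)\|=o_p(n^{-1/2}).
\end{equation}
\end{corollary}

\begin{proof}
Condition \eqref{a} is immediate. The left sides of \eqref{b} and \eqref{c} have
second moments at most $Q\|\bu\|^4/n=O(m^2/n)$ and
$Q(\|\psi\|^2\|\bu\|^2)/n=O(m/n)$. Both are $o(1/m)$.

Now let $\psi$ be real. Replacing $\bu$ by $\hat\bu$ changes $M$, $\bar\W$ and
$\Pn(\psi\bu)$ by at most
\[
\delta_n,\qquad \delta_n^2+2\delta_n|\bar\W|_o^{1/2},\qquad
\delta_n(\Pn\psi^2)^{1/2},
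\]
respectively, and each of these is $o_p(m^{-1/2})$. Moreover
$\|\Pn\hat\bu\|^2=O_p(m/n)$, and $e=\psi-\beta^\top\hat\bu$, with the same $\beta$
as before, satisfies $\Pn e^2=O_p(1)$. These are the only properties of the sample
used in Step 1 and in the displays of Step 2. Hence
\[
\hat\theta_n=\bar\psi-\beta^\top\Pn\hat\bu+o_p(n^{-1/2})
=\bar\psi-\bar\varphi_n+o_p(n^{-1/2}),
\]
and the rest of the proof is unchanged.
\end{proof}

The remaining sections recover the other theorems of Wang and Peng (2023b) from
Corollary~\ref{cor}. Section~\ref{sym} treats symmetry, Section~\ref{known} known
marginals, and Section~\ref{eq} equal marginals. The Appendix verifies (D) in the
three cases. The growth conditions we obtain are weaker than theirs, but we do not
claim that they are optimal.

\section{Efficient estimation under symmetry}\label{sym}

Let $\varepsilon$ be a known real function on $\mathcal Z$, and suppose that
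$\varepsilon_j=\varepsilon(Z_j)$ is symmetric about zero with distribution function
$F$. Put $G=2F-1$, $\bs_n(x)=(\sin\pi x,\dots,\sin m_n\pi x)^\top$ and
$\bu_n=\bs_n(G(\varepsilon))$. When $F$ is unknown, take
$\hat\bu_n=\bs_n(\mathbb G(\varepsilon))$, where $\mathbb G=2\mathbb F-1$ and
$\mathbb F$ is the empirical distribution function of the $2n$ points
$\pm\varepsilon_j$.

\begin{theorem}\label{thsym}
Let $F$ be continuous, and let $\varphi_0$ be the projection of $\psi$ onto the odd
square-integrable functions of $\varepsilon$. If $m_n^3/n\to0$, then
$\tilde\theta_n$ satisfies \eqref{exp} and is efficient in the model in which
$\varepsilon$ is symmetric. If $m_n^4/n\to0$, the same is true of $\hat\theta_n$.
\end{theorem}

\begin{remark}
Theorems 2.1 and 2.2 of Wang and Peng (2023b), on the spatial depth, are the case
in which $\varepsilon$ is affine and $\psi$ is a spatial sign. They require
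$m_n^4/n\to0$ and $m_n^6/n\to0$, respectively.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thsym}]
The variable $G(\varepsilon)$ is uniform on $[-1,1]$. So $\W_n=\I/2$, and
$[\bu_\infty]$ consists of the odd square-integrable functions of $\varepsilon$. By
Corollary~\ref{cor}, Remark~\ref{models} and the Appendix, only \eqref{hat} remains
to be checked.

The map $\bs_n$ has Lipschitz constant at most $\pi m_n^{3/2}$, and
$\sup|\mathbb G-G|=O_p(n^{-1/2})$. Thus
$\delta_n=O_p(m_n^{3/2}n^{-1/2})=o_p(m_n^{-1/2})$. Let $\sigma_j$ be the sign of
$\varepsilon_j$, let $R_j$ be the rank of $|\varepsilon_j|$, and put
$U_j=G(|\varepsilon_j|)$. Almost surely $G(\varepsilon_j)=\sigma_jU_j$ and
$|\mathbb G(\varepsilon_j)-\sigma_jR_j/n|\le1/n$. Since $\bs_n$ is odd,
\[
\Pn(\hat\bu_n-\bu_n)=\frac1n\sum_{j=1}^n\sigma_j\{\bs_n(R_j/n)-\bs_n(U_j)\}
+O(m_n^{3/2}/n).
\]
Given the absolute values, the signs are independent and centered. Also
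$E(R_j/n-U_j)^2=O(1/n)$, since $R_j-1$ is binomial$(n-1,U_j)$ given $U_j$. So the
right side is $O_p(m_n^{3/2}/n)=o_p(n^{-1/2})$.
\end{proof}

\section{Efficient estimation when the marginals are known}\label{known}

Let $Z=(X,Y)$ have known marginal distribution functions $F$ and $G$. Bickel, Ritov
and Wellner (1991) studied this model under the following condition.
\begin{itemize}
\item[(K)] For some $\rho>0$, $Q(A\times B)\ge\rho F(A)G(B)$ for all Borel sets
$A$ and $B$.
\end{itemize}
Let $b_k(x)=\sqrt2\cos k\pi x$, and let $\bu_n$ consist of the $2m_n$ functions
$b_k(F(x))$ and $b_k(G(y))$ with $k\le m_n$.

\begin{theorem}\label{thknown}
Let $F$ and $G$ be continuous, assume {\rm(K)}, and let $m_n^3/n\to0$. Then
$\tilde\theta_n$ satisfies \eqref{exp}, with $\varphi_0$ the projection of $\psi$
onto $L_{2,0}(F)+L_{2,0}(G)$, and is efficient in the model with marginals $F$ and
$G$.
\end{theorem}

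\begin{remark}
Theorem 3.1 of Wang and Peng (2023b) requires $m_n^4/n\to0$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thknown}]
By the monotone class theorem, (K) gives $Q\ge\rho\,(F\times G)$. For
$c\in L_{2,0}(F)$ and $d\in L_{2,0}(G)$ we therefore have
\[
\rho\,(Fc^2+Gd^2)\le E\{c(X)+d(Y)\}^2\le2\,(Fc^2+Gd^2).
\]
The functions $b_k(F)$ and $b_k(G)$ are orthonormal bases of $L_{2,0}(F)$ and
$L_{2,0}(G)$. So $\W_n$ is regular, and the sum space is closed and equals
$[\bu_\infty]$. Apply Corollary~\ref{cor}, Remark~\ref{models} and the Appendix.
\end{proof}

\section{Efficient estimation when the marginals are equal}\label{eq}

Now let $X$ and $Y$ have the same unknown distribution function $H$. Peng and
Schick (2005) studied this model under the condition that, for some $\rho>0$,
\begin{equation}\label{gap}
E\{c(X)-c(Y)\}^2\ge\rho\,Hc^2,\qquad c\in L_{2,0}(H).
\end{equation}
Put $\bb_n=(b_1,\dots,b_{m_n})^\top$ and $\bu_n(x,y)=\bb_n(H(x))-\bb_n(H(y))$.
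Define $\hat\bu_n$ in the same way from the empirical distribution function
$\mathbb H$ of the pooled sample $X_1,Y_1,\dots,X_n,Y_n$.

\begin{theorem}\label{theq}
Let $H$ be continuous, assume \eqref{gap}, and let $m_n^5/n\to0$. Then
$\hat\theta_n$ satisfies \eqref{exp}, with $\varphi_0$ the projection of $\psi$
onto $\{c(x)-c(y):c\in L_{2,0}(H)\}$, and is efficient in the model with equal
marginals.
\end{theorem}

\begin{remark}
Theorem 4.1 of Wang and Peng (2023b) requires $m_n^6/n\to0$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{theq}]
The left side of \eqref{gap} is at most $4Hc^2$. So $\W_n$ is regular, and the
stated space is closed and equals $[\bu_\infty]$. As in Section~\ref{sym}, only
\eqref{hat} remains.

We have $\sup\|\bb_n'\|=O(m_n^{3/2})$, $\sup\|\bb_n''\|=O(m_n^{5/2})$ and
$\sup|\mathbb H-H|=O_p(n^{-1/2})$. Hence
$\delta_n=O_p(m_n^{3/2}n^{-1/2})=o_p(m_n^{-1/2})$. Put
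$h_i(x)=\frac12(\one[X_i\le x]+\one[Y_i\le x])-H(x)$ and
\[
K_{ij}=\bb_n'(H(X_j))\,h_i(X_j)-\bb_n'(H(Y_j))\,h_i(Y_j).
\]
Taylor's formula gives
\[
\Pn(\hat\bu_n-\bu_n)=\frac1{n^2}\sum_{i,j}K_{ij}+O_p(m_n^{5/2}/n).
\]
Let $i\ne j$. Then $K_{ij}$ is centered given $Z_j$, because $Eh_i(x)=0$. It is also
centered given $Z_i$, because $X_j$ and $Y_j$ have the same law. Off-diagonal terms
with different index sets $\{i,j\}$ are thus orthogonal. All terms are uniformly
$O(m_n^{3/2})$, so the double average is $O_p(m_n^{3/2}/n)$. The right side is
therefore $O_p(m_n^{5/2}/n)=o_p(n^{-1/2})$.
\end{proof}

\section*{Appendix}

{\bf A sufficient condition for (D).}
\emph{Property {\rm(D)} holds if every $f\in L_2(Q)$ which is an $L_1(Q)$-limit of
elements of $[\bu_\infty]$ itself belongs to $[\bu_\infty]$.}

Indeed, let $f\in\cT$ be orthogonal to the bounded elements of $\cT$. If $b$ is
bounded and orthogonal to $[\bu_\infty]$, then $b-Qb$ is such an element, and so
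$Q(fb)=0$. By the Hahn--Banach theorem, $f$ is in the $L_1(Q)$-closure of
$[\bu_\infty]$. Hence $f\in[\bu_\infty]\cap\cT=\{0\}$, which proves (D).

In each case below, $f\in L_2(Q)$ is an $L_1(Q)$-limit of elements of
$[\bu_\infty]$.

\medskip\noindent{\bf Symmetry.}
The odd functions are closed in $L_1(F)$. So $f$ is an odd function of
$\varepsilon$ and belongs to $[\bu_\infty]$.

\medskip\noindent{\bf Known marginals.}
Let $c_k(x)+d_k(y)\to f$ in $L_1(Q)$, with $c_k$ and $d_k$ centered. By (K) the
convergence also holds in $L_1(F\times G)$, and $f\in L_2(F\times G)$. Integrating
out one variable shows that $c_k$ tends in $L_1(F)$ to
$c=\int f(\cdot,y)\,dG(y)\in L_{2,0}(F)$. Likewise $d_k$ tends in $L_1(G)$ to some
$d\in L_{2,0}(G)$. Since $Q$ has marginals $F$ and $G$, it follows that
$f=c(x)+d(y)$ almost surely.

\medskip\noindent{\bf Equal marginals.}
We use the level-set argument familiar from Cheeger's inequality. Applied to a
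centered indicator, \eqref{gap} reads
\[
E|\one_A(X)-\one_A(Y)|\ge\rho H(A)\{1-H(A)\}
=\frac\rho2\iint|\one_A(x)-\one_A(y)|\,dH(x)\,dH(y).
\]
Take $A=\{c>s\}$ with $c\in L_{2,0}(H)$, and integrate over $s\in\R$. This gives
\[
E|c(X)-c(Y)|\ge\frac\rho2\iint|c(x)-c(y)|\,dH(x)\,dH(y)\ge\frac\rho2\,H|c|.
\]
So if $c_k(x)-c_k(y)\to f$ in $L_1(Q)$ with $c_k$ centered, then $c_k$ is Cauchy in
$L_1(H)$, and $f=c(x)-c(y)$ for its limit $c$. Put $c^N=\max(-N,\min(c,N))$. The
functions $c^N(x)-c^N(y)$ belong to $[\bu_\infty]$, are dominated by $|f|$, and
tend to $f$ almost surely. They therefore converge in $L_2(Q)$, and
$f\in[\bu_\infty]$.

\end{document}
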